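# Packing and Partitioning Symresacks for All Powers of a Permutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A packing or partitioning symresack is the convex hull of the binary vectors that have at most one or exactly one 1-entry on each cycle of a permutation $\gamma$ of $n$ coordinates and that are lexicographically at least as large as their image under $\gamma$. We ask what it costs to impose this comparison for all powers of $\gamma$ at once. We show that the resulting polytopes have integer programming formulations with $n^{1+o(1)}$ ternary inequalities, whereas their worst-case extension complexity is $2^{\Theta((n/\log n)^{1/3})}$. If the variables are relabeled optimally, the worst case becomes $2^{\Theta((n/\log^2 n)^{1/3})}$ for packing and at most $n$ for partitioning. Linear optimization over both families is NP-hard, and we give algorithms whose exponents are optimal up to constant factors under the Exponential Time Hypothesis. With covering constraints instead, the worst-case extension complexity is $2^{\Omega(n/\log^2 n)}$.

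## 1. Introduction

A common way to remove a symmetry $\gamma$ from a binary program is to admit only solutions $x$ that are lexicographically at least as large as $\gamma(x)$. The convex hull of all such binary vectors is the *symresack* of $\gamma$, see Hojny and Pfetsch [7]. Hojny [6] added packing, partitioning, or covering constraints on the cycles of $\gamma$. He showed that these constrained symresacks have extended formulations of quadratic size, and he described the packing and partitioning symresacks of monotone permutations completely. He also observed that any single permutation can be made monotone by relabeling the variables.

Constraints on the cycles of $\gamma$ are invariant under every power of $\gamma$, and every power is again a symmetry. A constrained symresack, however, compares $x$ with $\gamma(x)$ only, so it may contain many vectors of one orbit. This suggests the following question: *how complex do constrained symresacks become if all powers of $\gamma$ are handled, and how much does relabeling help?* Handling the powers one by one is not an option, because a permutation of $n$ elements can have order $e^{(1+o(1))\sqrt{n\log n}}$.

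The answer is known if $\gamma$ shifts the columns of a matrix cyclically. The polytopes are then the cyclic packing and partitioning orbitopes, which Kaibel and Pfetsch [9] described completely. For cycles of different lengths, we are not aware of a corresponding polyhedral result. Van Doornmalen and Hojny [4] give a complete propagation algorithm if $\gamma$ is monotone and ordered. Scheder and Tantow [14] show that finding the lexicographically smallest vector in an orbit of one permutation is NP-hard. Their result does not settle our question, because lexicographic *maximality* is easy to test under packing constraints. The influence of the variable order on the size of Boolean symmetry breaking formulas was studied by Luks and Roy [11].

**Contribution and Outline.** We call the polytopes obtained from all powers of $\gamma$ *cyclic symresacks*. For packing and partitioning constraints, we determine their worst-case extension complexity up to a constant factor in the exponent:

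| | worst permutation | worst permutation after its best relabeling |
|---|---|---|
| partitioning | $2^{\Theta((n/\log n)^{1/3})}$ | at most $n$ |
| packing | $2^{\Theta((n/\log n)^{1/3})}$ | $2^{\Theta((n/\log^2 n)^{1/3})}$ |

We first characterize the vertices and derive an integer programming (IP) formulation with $n^{1+o(1)}$ inequalities (Section 2). We then construct extended formulations and optimization algorithms that attain the bounds in the table (Section 3). For the second column, it suffices to sort the cycles by the largest prime factor of their length.

The matching lower bounds (Section 4) show that monotone permutations already attain the first column. They also show that, for certain cycle lengths, the packing case is hard under *every* labeling. The same constructions prove NP-hardness and, under the Exponential Time Hypothesis (ETH), optimality of the exponents of our algorithms up to constant factors. Finally, the cube root is due to the packing constraints and not to the cyclic group alone: with covering constraints, the extension complexity can be $2^{\Omega(n/\log^2 n)}$ (Section 5).

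All lower bounds embed stable set polytopes as faces, and their sharp form uses a theorem of Pelleriti and Pokutta [13] on these polytopes. Representing an edge by a cycle whose length is a product of two primes is a known device, used for example in [14]. Cube roots in the exponent also arise from cycle lengths in the theory of unary automata, see Okhotin [12] and Czerwiński et al. [3]. Our separation of small and large primes is in the spirit of that work.

## 2. Symresacks and Cyclic Symresacks

Let $\gamma\in\mathcal S_n$ be a permutation of $[n]=\{1,\dots,n\}$. It acts on vectors by $\gamma(x)=(x_{\gamma^{-1}(1)},\dots,x_{\gamma^{-1}(n)})$. We identify its cycles with their supports $Z_1,\dots,Z_q$ and count fixed points as cycles. The length of the cycle containing $i$ is $\lambda(i)$. We write $\succeq$ for the lexicographic order and $x(Z)=\sum_{i\in Z}x_i$, and we identify sets with their characteristic vectors.

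**Definition 1.** For $\diamond\in\{\le,=,\ge\}$, the *cyclic packing, partitioning,* and *covering symresacks* of $\gamma$ are
$$
\mathrm Q^{\diamond}_\gamma=\operatorname{conv}\{x\in\{0,1\}^n:\ x\succeq\gamma^j(x)\text{ for all }j\in\mathbb Z,\ \ x(Z_\ell)\diamond 1\text{ for all }\ell\in[q]\}.
$$

Keeping only $j=1$ gives the constrained symresacks of [6]. As there, $\gamma$ is *monotone* if each cycle has the form $(i_1,\dots,i_m)$ with $i_1<\dots<i_m$, and *ordered* if each cycle is an interval. A *relabeling* of $\gamma$ is a permutation with the same cycle lengths. Inserting a fixed point at any position multiplies $\mathrm Q^\diamond_\gamma$ by a point or a segment. Hence, examples can be padded to any larger dimension.

The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities describing a polyhedron that projects affinely onto $P$. The *semidefinite extension complexity* is the least matrix order in a semidefinite lift, and it is at most $\operatorname{xc}(P)$. Neither quantity increases when we pass to a face or an affine image. Moreover, $\operatorname{xc}$ is subadditive on Cartesian products, and disjunctive programming, see Balas [1], gives
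$$
\operatorname{xc}\Big(\operatorname{conv}\bigcup_i P_i\Big)\le\sum_i\big(\operatorname{xc}(P_i)+1\big). \tag{1}
$$
For lower bounds, we use two results on the stable set polytope $\operatorname{STAB}(G)$ of a graph $G=(V,E)$.

**Theorem 2.**

(a) (Pelleriti and Pokutta [13, Main Theorem 4].) *There are constants $c,D>0$ such that, for every sufficiently large $N$, some graph with $N$ vertices and maximum degree at most $D$ has a stable set polytope of linear and semidefinite extension complexity at least $2^{cN}$.*

(b) (Impagliazzo, Paturi, and Zane [8].) *Under ETH, a maximum stable set cannot be found in time $2^{o(|V|+|E|)}$.*

A *packing* is a set $S\subseteq[n]$ that meets each cycle at most once. It is a *leader* if $S\succeq\gamma^j(S)$ for all $j$. Thus, the leaders are the vertices of $\mathrm Q^\le_\gamma$, and $\mathrm Q^=_\gamma$ is the face spanned by the leaders that meet every cycle.

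**Example 3.** Let $\gamma=(1,2)(3,4,5)(6,7,8,9,10,11)$. The packing $S=\{1,8\}$ satisfies $S\succeq\gamma(S)$. It is not a leader, because $\gamma^4(S)=\{1,6\}$. In contrast, $\{1,3,8\}$ is a leader. Indeed, a power that does not decrease this set has to fix $1$ and $3$, so its exponent is a multiple of $6$. Choosing the element $3$ thus makes the prime $3$ available to the later cycle.

To formalize this effect, let $Z$ be a cycle and let $d$ divide $|Z|$. The *$d$-classes* of $Z$ are the $d$ orbits of $\gamma^d$ on $Z$. We write $s\sim_d t$ if $s$ and $t$ lie in the same $d$-class, and we call the smallest element of a $d$-class a *$d$-minimum*.

A *schedule* $\tau$ assigns to each prime power $r>1$ either $\infty$ or an index $\tau(r)\in[n]$ with $r\mid\lambda(\tau(r))$. We say that $r$ is *active at $t$* if $\tau(r)<t$, and we put
$$
g_\tau(t)=\operatorname{lcm}\{r:\ r\mid\lambda(t),\ r\text{ is active at }t\},
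$$
where $\operatorname{lcm}\varnothing=1$. An element $t$ *blocks* an element $s$ of the same cycle if $t<s$ and $s\sim_{g_\tau(t)}t$. An element that is not blocked is *$\tau$-admissible*. Admissibility is preserved when values of $\tau$ decrease, because the classes become finer. The schedule of a packing $S$ is
$$
\tau_S(r)=\min\{i\in S:\ r\mid\lambda(i)\},\qquad\min\varnothing=\infty .
$$

**Lemma 4.** *A packing $S$ is a leader if and only if all its elements are $\tau_S$-admissible.*

*Proof.* Let $L_t=\operatorname{lcm}\{\lambda(i):i\in S,\ i<t\}$. Then $g_{\tau_S}(t)=\gcd(L_t,\lambda(t))$, and $\gamma^j$ fixes $S\cap[t-1]$ pointwise if and only if $L_t\mid j$. Hence, $t$ blocks $s>t$ if and only if some power $\gamma^j$ fixes $S\cap[t-1]$ pointwise and maps $s$ to $t$.

Suppose this holds for some $s\in S$. Then $\gamma^j(S)$ contains $S\cap[t-1]$ and $t$, whereas $t\notin S$ because $S$ is a packing. Thus $\gamma^j(S)\succ S$.

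Conversely, let $\gamma^j(S)\succ S$, and let $t$ be the first position in which the two sets differ. Then $t\notin S$, and $t=\gamma^j(s)$ for some $s\in S$. Each $i\in S\cap[t-1]$ is the image of an element of $S$ on its own cycle, so it is fixed by $\gamma^j$. Since $s$ is not fixed, we have $s>t$. Hence $t$ blocks $s$. ∎

The lemma yields a counterpart, for the whole cyclic group, of the ordering constraints of [6].

**Proposition 5.** *For every $\gamma\in\mathcal S_n$, an IP formulation of $\mathrm Q^\le_\gamma$ (of $\mathrm Q^=_\gamma$) consists of non-negativity, the packing (partitioning) constraints, and the $n^{1+o(1)}$ inequalities*
$$
\sum_{s>t:\ s\sim_d t}x_s\ \le \sum_{i<t:\ \gcd(\lambda(i),\lambda(t))\nmid d}x_i,\qquad t\in[n],\ d\mid\lambda(t). \tag{2}
$$

*Proof.* At a packing $S$, the left-hand side is at most $1$. The right-hand side vanishes if and only if $g_{\tau_S}(t)\mid d$. Hence, a violated inequality yields an element of $S$ that is blocked by $t$. Conversely, if $t$ blocks an element of $S$, then (2) is violated for $d=g_{\tau_S}(t)$. The count follows because an integer of size at most $n$ has $n^{o(1)}$ divisors. ∎

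## 3. Optimization Algorithms and Extended Formulations

Once a schedule is fixed, the cycles can be treated independently. There are too many schedules to enumerate, so our aim is to enumerate only as much information about a schedule as is needed to decompose the problem. Running times count arithmetic operations, and $p,p'$ always denote primes.

**Lemma 6.** *Let $B\ge\max\{2,n^{1/4}\}$.*

(a) *The primes $p\le B$ have $O(B/\log B)$ powers in $[2,n]$ altogether.*

(b) *For non-negative integers $k_p$, we have $\sum_p\log(2k_p+1)\le O(B/\log B)+\frac2B\sum_p p\,k_p$.*

*Proof.* We use Chebyshev's estimate $\pi(u)=O(u/\log u)$. For (a), the primes up to $\sqrt B$ contribute at most $\sqrt B\log_2n$ powers, and each other prime contributes at most eight. For (b), take logarithms in
$$
2k_p+1\le\max\{1,B/p\}\,(1+2p\,k_p/B),
$$
and use $\sum_{p\le B}\log(B/p)=\int_2^B\frac{\pi(u)}u\,du=O(B/\log B)$. ∎

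**Theorem 7.** *For every $\gamma\in\mathcal S_n$, the polytopes $\mathrm Q^\le_\gamma$ and $\mathrm Q^=_\gamma$ have extension complexity $2^{O((n/\log n)^{1/3})}$. Linear optimization over them is possible within the same time bound.*

*Proof.* It suffices to treat $\mathrm Q^\le_\gamma$, because its face $\mathrm Q^=_\gamma$ is selected by adding a large constant to all weights. Let $K=(n/\log n)^{1/3}$, and assume that $n$ is so large that $K^4>n$.

Call a prime *global* if it is at most $K$, or if it divides a cycle length that has three prime factors greater than $K$, counted with multiplicity. There are fewer than $n/K^3=\log n$ cycles of the latter kind. By Lemma 6(a), the global primes therefore have $O(K/\log n)$ powers in $[2,n]$. The other primes up to $n$ are *local*.

Every cycle length has the form $R$, $Rp$, $Rp^2$, or $Rpp'$, where $R$ has only global prime factors and $p\ne p'$ are local. A cycle of length $Rpp'$ is a *bridge*, and its $R$-minima are its *checkpoints*. For a local prime $p$, let $k_p$ be the total number of checkpoints on bridges whose length is divisible by $p$. Then
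$$
\sum_p p\,k_p=\sum_{\text{bridges }Z}|Z|\Big(\frac1p+\frac1{p'}\Big)\le\frac{2n}K. \tag{3}
$$

The *type* of a schedule $\tau$ records

- the value $\tau(r)$ for every power $r$ of a global prime, and
- for every local prime $p$ and each of its $k_p$ checkpoints $c$, whether $\tau(p)<c$, $\tau(p)=c$, or $\tau(p)>c$.

There are at most $(n+1)^{O(K/\log n)}\prod_p(2k_p+1)$ types. By (3) and Lemma 6(b) with $B=K\log n$, this number is $2^{O(K)}$.

Fix a type. The key observation is that a bridge then depends on only one of its two local primes.

**Claim 8.** *The local primes of a bridge $Z$ can be named $p$ and $p'$ so that the following holds for all schedules $\tau$ of the given type.*

(i) *The set of $\tau$-admissible elements of $Z$ is determined by $\tau(p')$.*

(ii) *If $\tau(p)$ lies in $Z$ and is $\tau$-admissible, then it is a checkpoint.*

*Proof.* The type determines the set of checkpoints of $Z$ at which each of the two primes is active. One of these sets contains the other, and we let $p$ be a prime with the larger set. Call an $R$-class of $Z$ *late* if $p$ is active at its checkpoint, and *early* otherwise. At the checkpoint $c$ of an early class, neither $p$ nor $p'$ is active. Hence, $g_\tau(c)$ divides $R$ and is determined by the type.

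Suppose that an element $t$ of this early class blocks $s$. Since $g_\tau(c)$ divides both $g_\tau(t)$ and $R$, the elements $s$, $t$, and $c$ lie in one $g_\tau(c)$-class. Thus $c$ blocks $s$ as well. Consequently, only early checkpoints and elements $t$ of late classes need to be considered as blockers. At the latter, $p$ is active, so $g_\tau(t)$ is determined by the type and $\tau(p')$. This proves (i).

If $\tau(p)\in Z$ is not a checkpoint, then the checkpoint $c<\tau(p)$ of its $R$-class is early. As $g_\tau(c)\mid R$, it blocks $\tau(p)$. This proves (ii). ◇

We say that $p'$ *owns* the bridge. For each local prime $p$, let $U_p$ be the union of the bridges owned by $p$ and the cycles whose only local prime is $p$. Let $U_0$ be the union of the cycles without a local prime. These sets partition $[n]$.

Let $I$ be the set of indices that the type specifies exactly, namely the finite values $\tau(r)$ for powers $r$ of global primes and the checkpoints recorded as equal to some $\tau(p)$. An *option* for a local prime $p$ is a pair $\sigma=(\tau(p),\tau(p^2))$ that is consistent with the type and whose finite entries lie in $I\cup U_p$. There are at most $(n+1)^2$ options. By Claim 8(i), an option determines which elements of $U_p$ are admissible. The type alone does so for $U_0$.

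Let $X_{p,\sigma}$ consist of the packings of admissible elements of $U_p$ that contain all elements of $I$ and all entries of $\sigma$ lying in $U_p$. Let $X_0$ consist of the packings of admissible elements of $U_0$ that contain $I\cap U_0$. Put
$$
X=X_0\times\prod_{p\text{ local}}\ \bigcup_{\sigma}X_{p,\sigma}. \tag{4}
$$

Every $S\in X$ is a leader. Indeed, the type and the options used for $S$ define a schedule $\tau$ of this type under which all elements of $S$ are admissible. All finite values of $\tau$ belong to $S$, so $\tau_S\le\tau$, and Lemma 4 applies.

Conversely, let $S$ be a leader whose schedule has the given type. If $\tau_S(p^2)$ is finite, it lies in $U_p$. If $\tau_S(p)$ is finite and lies outside $U_p$, it lies on a bridge owned by another prime, and hence in $I$ by Claim 8(ii). Thus $(\tau_S(p),\tau_S(p^2))$ is an option for every $p$, and $S\in X$.

The convex hulls of $X_0$ and $X_{p,\sigma}$ are empty or products of simplices, with one factor per cycle. By (1) and (4), the polytope $\operatorname{conv}X$ has polynomial extension complexity. A linear function can be maximized over $X$ in polynomial time by treating the factors separately. Taking the union over all $2^{O(K)}$ types completes the proof. ∎

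A suitable relabeling improves this bound. We call $\gamma$ *sorted* if it is ordered and its cycles appear in non-decreasing order of the largest prime factor of their length, with fixed points first. Every permutation has a sorted and monotone relabeling.

**Theorem 9.** *If $\gamma\in\mathcal S_n$ is ordered, then $\mathrm Q^=_\gamma$ is a product of simplices with at most $n$ facets. If $\gamma$ is sorted, then $\mathrm Q^\le_\gamma$ has extension complexity $2^{O((n/\log^2n)^{1/3})}$, and linear optimization over it is possible within the same time bound.*

*Proof.* Number the cycles from left to right, and let $n_\ell=|Z_\ell|$. For a packing $S$, let $L^\ell$ be the least common multiple of the lengths of those cycles before $Z_\ell$ that meet $S$. By Lemma 4, $S$ is a leader if and only if, for each $\ell$, its element in $Z_\ell$, if any, is a $\gcd(n_\ell,L^\ell)$-minimum. In the partitioning case, $L^\ell$ does not depend on $S$. This proves the first assertion.

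For the packing case, let $\Lambda_\ell=\operatorname{lcm}(n_\ell,\dots,n_q)$ and $M_\ell=\gcd(\operatorname{lcm}(n_1,\dots,n_{\ell-1}),\Lambda_\ell)$. Consider the acyclic digraph with nodes $(\ell,u)$, where $\ell\in[q+1]$ and $u\mid M_\ell$. For $\ell\le q$, the node $(\ell,u)$ has

- one arc to $(\ell+1,\gcd(u,\Lambda_{\ell+1}))$, which leaves $Z_\ell$ empty, and
- for each $\gcd(n_\ell,u)$-minimum $s$ of $Z_\ell$, one arc to $(\ell+1,\gcd(\operatorname{lcm}(u,n_\ell),\Lambda_{\ell+1}))$, which selects $s$.

Along a path from $(1,1)$, we always have $u=\gcd(L^\ell,\Lambda_\ell)$. Hence, the paths from $(1,1)$ to $(q+1,1)$ correspond to the leaders, and the unit flow polytope projects onto $\mathrm Q^\le_\gamma$. Optimization is a longest path problem. It remains to bound the number of divisors of $M_\ell$.

Let $B=(n\log n)^{1/3}$, and let $p>B$ divide $M_\ell$. Since $\gamma$ is sorted, $p$ is at most the largest prime factor $P$ of $n_\ell$. If $p<P$, then $p$ divides some $n_j$ with $j\ge\ell$, and $n_j$ has another prime factor that is at least $P$. Thus $n_j>B^2$. There are fewer than $n/B^2$ such cycles. As $B^3>n$, each of them contributes at most two primes greater than $B$, and each such prime has at most two powers in $[2,n]$.

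Together with Lemma 6(a), this shows that $M_\ell$ has
$$
O(B/\log B+n/B^2)=O\big((n/\log^2n)^{1/3}\big)
$$
prime power divisors. A divisor of $M_\ell$ is determined by its set of prime power divisors, so the assertion follows. ∎

## 4. Lower Bounds for Cyclic Packing and Partitioning Symresacks

In this section, we show that the exponents in Theorems 7 and 9 have the right order. We say that a 0/1 polytope $P\subseteq\mathbb R^n$ *encodes* a graph $G$ if there are affine functions $\varphi,\varphi'$ with integral coefficients of size $n^{O(1)}$ such that

- $\varphi\ge0$ on $P$,
- $\varphi'\ge0$ on the face $F=\{x\in P:\varphi(x)=0\}$, and
- a coordinate projection maps the face $F'=\{x\in F:\varphi'(x)=0\}$ onto $\operatorname{STAB}(G)$ or onto the vertex cover polytope $\mathbb 1-\operatorname{STAB}(G)$.

In both constructions below, all these data can be computed in polynomial time.

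The first construction uses the two kinds of information recorded by a type. A prime of size $O(N\log N)$ stores one bit, namely whether it becomes active before a certain checkpoint. A prime of size $O(N)$ stores $\Theta(\log N)$ bits in the exact position at which it becomes active.

**Proposition 10.** *Let $G=(V,E)$ be a graph with $|V|+|E|\le N$, where $N\ge16$. There is a monotone permutation $\gamma$ of $O(N^3\log N)$ elements such that $\mathrm Q^=_\gamma$ and $\mathrm Q^\le_\gamma$ encode $G$.*

*Proof.* Let $h=\lfloor\frac14\log_2N\rfloor$ and $R=4^h\le\sqrt N$. Partition $E$ into $O(N/\log N)$ sets $E_c$ of at most $h$ edges each. Let $V_c$ be the set of ends of the edges in $E_c$. List the stable sets of the graph $(V_c,E_c)$ as $A_{c,0},\dots,A_{c,m_c-1}$, where $m_c\le R$.

Assign the smallest odd primes $p_c$ to the indices $c$. Assign the next primes $p_v$ that exceed $R$ to the vertices $v$. Then $p_c=O(N)$ and $p_v=O(N\log N)$. The cycles of $\gamma$ are

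- $Z_0$ of length $R$,
- $Z_v$ of length $2p_v$ for each $v\in V$,
- $Z_c$ of length $Rp_c$ for each $c$, and
- $Z_{cv}$ of length $2p_cp_v$ for each $c$ and $v\in V_c$.

There are at most $2N$ cycles of the last kind, so the total length is $O(N^3\log N)$.

Write a cycle as $(Z[0],Z[1],\dots)$. We assign the labels $1,2,\dots$ in the following order, breaking ties arbitrarily:

1. $Z_0[0],\dots,Z_0[R-1]$;
2. all $Z_v[0]$, then all $Z_{cv}[0]$, then all $Z_v[1]$, then all $Z_{cv}[1]$;
3. for $a=0,\dots,R-1$: all $Z_c[a]$, then all $Z_{cv}[2a+2]$, then all $Z_{cv}[2a+3]$;
4. the remaining elements, by increasing position within each cycle.

The labels increase along each cycle, so $\gamma$ is monotone.

Let $F$ be the face of $\mathrm Q^=_\gamma$ on which all variables vanish except those of the elements
$$
Z_0[0],\qquad Z_v[\beta],\qquad Z_c[\alpha],\qquad Z_{cv}[2p_v+2a+2+b].
$$
Here $\beta\in\{0,1\}$ and $0\le\alpha,a<m_c$, and $b$ equals $1$ if $v\in A_{c,a}$ and $0$ otherwise. We take $\varphi$ to be the sum of the other variables and of the slacks of the packing constraints. It defines $F$ in both polytopes.

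Consider a set $S$ that contains one of the listed elements from every cycle, with parameters $\beta_v$, $\alpha_c$, and $(a_{cv},b_{cv})$. The elements chosen in the cycles $Z_{cv}$ are labeled in Step 4. Hence
$$
\tau_S(p_v)=Z_v[\beta_v],\qquad\tau_S(p_c)=Z_c[\alpha_c],
$$
and all prime powers dividing $R$ are active at every element outside $Z_0$. Therefore, the elements chosen in $Z_0$, $Z_v$, and $Z_c$ are admissible.

The element chosen in $Z_{cv}$ is $s=Z_{cv}[2p_v+j]$, where $j=2a_{cv}+2+b_{cv}$ satisfies $2\le j<2p_v$. If $\beta_v=1$, then $g_{\tau_S}(Z_{cv}[0])=2$, so $Z_{cv}[0]$ blocks $s$ exactly if $b_{cv}=0$. In all other cases, $g_{\tau_S}(t)$ is a multiple of $2p_v$ for $t\in Z_{cv}$. The only other possible blocker is thus $Z_{cv}[j]$. It blocks $s$ exactly if $p_c$ is not active there, that is, if $\alpha_c>a_{cv}$. By Lemma 4, $S$ is a leader if and only if
$$
b_{cv}\ge\beta_v\quad\text{and}\quad a_{cv}\ge\alpha_c\qquad\text{for all }c\text{ and }v\in V_c .
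$$

Each parameter is a linear function of the characteristic vector of $S$. Hence
$$
\varphi'=\sum_{c}\sum_{v\in V_c}(b_{cv}-\beta_v+a_{cv}-\alpha_c)
$$
is linear and non-negative on $F$. Let $W=\{v:\beta_v=1\}$. The vertices of $F$ with $\varphi'=0$ are exactly the choices with $a_{cv}=\alpha_c$ and $W\cap V_c=A_{c,\alpha_c}$ for all $c$ and $v\in V_c$. Such a choice exists for a given $W$ if and only if $W$ is stable in $G$. Projecting onto the coordinates $Z_v[1]$ therefore gives $\operatorname{STAB}(G)$. ∎

By Theorem 9, the hardness of the partitioning case disappears after relabeling. In the packing case, the cycle lengths alone can force it.

**Proposition 11.** *Let $G=(V,E)$ be a graph with $|V|+|E|\le N$. There is a list of cycle lengths with sum $O(N^3\log^2N)$ such that $\mathrm Q^\le_\gamma$ encodes $G$ for every permutation $\gamma$ with these cycle lengths.*

*Proof.* Each vertex is represented by a tree of cycles that are forced to be all empty or all non-empty. Each edge is represented by three cycles, and the labeling decides which of them tests the edge. The details are given in Appendix A. ∎

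We can now answer the question of the introduction.

**Theorem 12.** *As $n\to\infty$, the following statements hold for both linear and semidefinite extension complexity.*

(a) *The maximum of $\operatorname{xc}(\mathrm Q^\le_\gamma)$ and the maximum of $\operatorname{xc}(\mathrm Q^=_\gamma)$ over $\gamma\in\mathcal S_n$ are $2^{\Theta((n/\log n)^{1/3})}$. The same is true for the maxima over monotone $\gamma$.*

(b) *If $\gamma'$ ranges over the relabelings of $\gamma$, then*
$$
\max_{\gamma\in\mathcal S_n}\ \min_{\gamma'}\ \operatorname{xc}(\mathrm Q^\le_{\gamma'})=2^{\Theta((n/\log^2n)^{1/3})},\qquad
\max_{\gamma\in\mathcal S_n}\ \min_{\gamma'}\ \operatorname{xc}(\mathrm Q^=_{\gamma'})\le n .
$$

*Proof.* The upper bounds are Theorems 7 and 9. For the lower bounds, take the graphs of Theorem 2(a) with $\lfloor\varepsilon(n/\log n)^{1/3}\rfloor$ and $\lfloor\varepsilon(n/\log^2n)^{1/3}\rfloor$ vertices, respectively. They have linearly many edges. For a sufficiently small constant $\varepsilon>0$, Propositions 10 and 11 therefore use at most $n$ elements, and we pad with fixed points. ∎

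**Theorem 13.** *Linear optimization over $\mathrm Q^\le_\gamma$ and over $\mathrm Q^=_\gamma$ is strongly NP-hard, even for monotone $\gamma$. Under ETH, it is not possible in time $2^{o((n/\log n)^{1/3})}$. Under ETH, linear optimization over $\mathrm Q^\le_\gamma$ is also not possible in total time $2^{o((n/\log^2n)^{1/3})}$ for an algorithm that may relabel $\gamma$ before it receives the objective.*

*Proof.* Suppose that $P$ encodes $G$, and let $f$ be the affine function that counts the elements of the encoded stable set. For suitable integers $M,M'$ of size $n^{O(1)}$, the vertices of $P$ maximizing $f-M'\varphi'-M\varphi$ lie in $F'$ and maximize $f$ there. All assertions now follow from Propositions 10 and 11, the NP-hardness of the stable set problem, and Theorem 2(b). ∎

**Remark 14.** The exponent $1/3$ does not depend on the recent result [13]. The earlier bound $2^{\Omega(N/\log N)}$ of Göös, Jain, and Watson [5] for graphs of bounded degree gives the lower bounds of Theorem 12 for linear formulations, with a loss of one factor $\log n$ in the exponent.

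## 5. Cyclic Covering Symresacks

For a single permutation, the quadratic bound of [6] applies to packing, partitioning, and covering symresacks alike. Theorem 7, in contrast, does not extend to covering constraints, even if the order of $\gamma$ is at most $n$.

**Theorem 15.** *For every sufficiently large $n$, there is a permutation $\gamma\in\mathcal S_n$, consisting of three cycles of equal length and fixed points, such that $\mathrm Q^\ge_\gamma$ has linear and semidefinite extension complexity $2^{\Omega(n/\log^2n)}$.*

*Proof.* Let $G=(V,E)$ be a graph from Theorem 2(a) with $N$ vertices. We may assume that it has no isolated vertex, since attaching a pendant vertex keeps $\operatorname{STAB}(G)$ as a face.

We first replace $G$ by a graph on integers whose edges have few distinct differences. Let $W=2^h$ be the smallest power of two with $W\ge2|E|$. The Beneš network has layers $0,\dots,2h$, each with nodes $0,\dots,W-1$. A step to the next layer either keeps the node or flips one bit prescribed by the layer. Every bijection between the first and last layer is realized by node-disjoint paths [2, 10].

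Place the pairs $(v,e)$ with $v\in e$ in the first layer so that pairs with the same vertex are consecutive. Place them in the last layer so that pairs with the same edge are consecutive. Join the two copies of each pair by node-disjoint paths, and give node $i$ of layer $j$ the number $2(jW+i)$. The graph $G'$ consists of

- these paths,
- for any two consecutive pairs in the first layer that have the same vertex, a path of length two through the odd number between them, and
- for each $e\in E$, an edge between its two pairs in the last layer.

Requiring $x_a+x_b=1$ on all edges $\{a,b\}$ of the first two kinds defines a face of $\operatorname{STAB}(G')$. Since all these paths have even length, the face is affinely isomorphic to $\operatorname{STAB}(G)$. The vertex set $V'$ of $G'$ lies in $\{0,\dots,M-1\}$ with $M=O(N\log N)$. Its edges have only $r=O(\log N)$ distinct differences $\delta_1,\dots,\delta_r$.

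Let $m=3M(r+1)$ and $D=\{3Mj,\ 3Mj+\delta_j:\ j\in[r]\}\subseteq\mathbb Z_m$, so that $D\cap V'=\varnothing$. For an edge $\{a,a+\delta_j\}$ of $G'$, the non-zero shift $t=a-3Mj\in\mathbb Z_m$ satisfies
$$
(D+t)\cap V'=\{a,a+\delta_j\}, \tag{5}
$$
because the other elements of $D+t$ lie in $[3M,3Mr+2M)$. Let $T$ be the set of these shifts.

Let $\gamma$ have three cycles $Z_k=(Z_k[0],\dots,Z_k[m-1])$, $k=1,2,3$. Give the first labels to the elements $Z_1[d]$, $d\in D$, and the next two to $Z_2[0]$ and $Z_3[0]$, in this order. We fix variables as follows:

- $Z_1[i]$ has value $1$ for all $i\notin V'$;
- $Z_2[i]$ has value $1$ for $i\in T$ and value $0$ otherwise;
- $Z_3[i]$ has value $1$ for $i=0$ and value $0$ otherwise.

These fixings define a face of $\mathrm Q^\ge_\gamma$ and imply the covering constraints. A binary vector $x$ obeying them starts with $(1,\dots,1,0,1)$. For $t\ne0$ in $\mathbb Z_m$, the vector $\gamma^{-t}(x)$ starts with the entries $x_{Z_1[d+t]}$, $d\in D$, followed by $x_{Z_2[t]}$ and $0$. Hence $x\succeq\gamma^{-t}(x)$ fails if and only if $t\in T$ and $x_{Z_1[d+t]}=1$ for all $d\in D$.

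By (5), the face is affinely isomorphic to $\operatorname{STAB}(G')$. Since $3m=O(N\log^2N)$, we can choose $N=\Theta(n/\log^2n)$ and pad with fixed points. ∎

## 6. Conclusion

Handling all powers of a permutation under packing or partitioning constraints needs only $n^{1+o(1)}$ ternary inequalities in an IP formulation. An extended formulation of the convex hull needs $2^{\Theta((n/\log n)^{1/3})}$ inequalities in the worst case. Relabeling reduces this to at most $n$ for partitioning constraints. For packing constraints, it reduces the worst-case exponent only by a factor of order $(\log n)^{1/3}$.

We have not tested Inequalities (2) computationally. On the theoretical side, it remains open whether Proposition 11 extends from lexicographic orders to arbitrary choices of orbit representatives. It would also be interesting to find the worst-case exponent when each cycle may contain up to $k$ ones, for fixed $k\ge2$.

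## Appendix A. Missing Proof

**Proposition 11.** *Let $G=(V,E)$ be a graph with $|V|+|E|\le N$. There is a list of cycle lengths with sum $O(N^3\log^2N)$ such that $\mathrm Q^\le_\gamma$ encodes $G$ for every permutation $\gamma$ with these cycle lengths.*

*Proof.* We may assume that $G$ has no isolated vertex. Otherwise, we attach pendant vertices and omit them in the final projection.

We build an auxiliary graph $H$. Its nodes are the vertices of $G$ and, for each $e\in E$, the ten nodes $e$, $e_i$, and $e_{iw}$, where $i\in\{1,2,3\}$ and $w\in e$. Its edges are
$$
\{e,e_i\},\qquad\{e_i,e_{iw}\},\qquad\{e_{iw},w\}.
$$
Identify the nodes of $H$ with the first $|V|+10|E|$ primes, giving the smallest ones to the nodes in $E$. For each edge $\{p,p'\}$ of $H$, the list contains the length $pp'$. The sum of these lengths is $O(N\cdot(N\log N)^2)$.

Let $\gamma$ be any permutation with these cycle lengths, and identify its cycles with the edges of $H$. For a cycle $Z=\{p,p'\}$ and any schedule, the definition of admissibility gives the following rules, in which $p$ and $p'$ may be exchanged.

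- **(R1)** The element $\min Z$ is admissible. If neither prime is active at $\min Z$, no other element is admissible.
- **(R2)** If $p$ is active at $\min Z$, then $s\in Z$ is admissible if and only if $s$ is a $p$-minimum or $p'$ is active at the minimum of the $p$-class of $s$.
- **(R3)** If $s\in Z$ is admissible and is not a $p$-minimum, then $p'$ is active at $s$.

*Deadlines and trees.* We call the cycles $Y_{e,i}=\{e,e_i\}$ *terminal*. The cycle $Y_{e,i}$ is *supported* if one of the two cycles $\{e_i,e_{iw}\}$ has a smaller minimum than $Y_{e,i}$. Its *deadline* $d_{e,i}$ is its largest $e_i$-minimum if it is supported, and $\min Y_{e,i}$ otherwise. The construction is symmetric in $i$, so we may assume that $d_{e,3}>d_{e,1},d_{e,2}$ for every $e$.

For each $e=\{u,v\}$, assign the path $u,e_{1u},e_1,e$ to $u$ and the path $v,e_{2v},e_2,e$ to $v$. The paths assigned to a vertex $v$ form a tree $T_v$ in $H$. Different trees share only nodes in $E$, and these nodes are leaves.

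*One packing for each tree.* We construct a packing $S_v$ with one element in each cycle of $T_v$ by scanning $1,\dots,n$. During the scan, activity refers to the elements already put into $S_v$. When the minimum $a$ of a cycle $Z=\{p,p'\}$ of $T_v$ is reached, one of the following cases applies.

- **(a)** Neither prime is active at $a$. We choose $a$.
- **(b)** Both primes are active at $a$. We choose $\max Z$.
- **(c)** Only $p$ is active at $a$, and $Z$ is not terminal. Let $m>a$ be the largest $p$-minimum of $Z$. When the scan reaches $m$, we choose $m$ if $p'$ is not active at $m$. Otherwise, we choose the largest element of the $p$-class of $m$.
- **(d)** $Z=Y_{e,i}$, and only $e_i$ is active at $a$. We choose an $e_i$-minimum that is not an $e$-minimum. It exists because $e_i>e$.

The cases are exhaustive, because a node $e\in E$ lies in at most one cycle of $T_v$. Let $\tau_v=\tau_{S_v}$. By (R1) and (R2), all elements of $S_v$ are $\tau_v$-admissible.

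A terminal cycle falls under case (a) or (d), and in case (d) it is supported. Hence, the element chosen in $Y_{e,i}$ is at most $d_{e,i}$.

**Claim 16.** *Let $r\notin E$ be a node of $T_v$, and let $s\in S_v$ satisfy $r\mid\lambda(s)$ and $\tau_v(r)<s$. Let $\tau$ be a schedule with $\tau(r)\ge s$ and with $\tau(p)\ge\tau_v(p)$ for all nodes $p\notin E$ of $T_v$. Then $s$ is not $\tau$-admissible.*

*Proof.* Since $\tau_v(r)<s$, the element $s$ was not chosen in case (a). In case (b), $s$ is neither a $p$-minimum nor a $p'$-minimum, so (R3) applies. In case (d), we have $r=e_i$, and $s$ is not an $e$-minimum, so (R3) applies again.

Consider case (c). If $r=p$, then neither prime is active at $a$ under $\tau$. Since $s>a$, (R1) applies. If $r=p'$, then $\tau_v(p')<s$ forces $s\ne m$. Thus $s$ is not a $p$-minimum, and (R3) applies. ◇

*One guard for each edge.* For every $e\in E$, we select a *guard* in $Y_{e,3}$.

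- If $Y_{e,3}$ is supported, the guard is an element other than $d_{e,3}$ in the $e_3$-class of $d_{e,3}$. We also select a *helper*, namely the minimum of a cycle $\{e_3,e_{3w}\}$ whose minimum is less than $\min Y_{e,3}$.
- If $Y_{e,3}$ is not supported, the guard is an $e$-minimum other than $\min Y_{e,3}$, and there is no helper.

In both cases, the guard is greater than $d_{e,3}$. Let $S_0$ be the set of all guards and helpers. Consider a set $S$ with
$$
S_0\subseteq S\subseteq S_0\cup\bigcup_{v\in V}S_v . \tag{6}
$$
It is a packing, and its helpers are $\tau_S$-admissible by (R1). The prime $e_3$ is active at $\min Y_{e,3}$ exactly in the supported case. In both cases, (R1) and (R2) thus show that the guard of $e$ is $\tau_S$-admissible if and only if $e$ is active at $d_{e,3}$. The elements chosen in $Y_{e,1}$ and $Y_{e,2}$ are smaller than $d_{e,3}$. Therefore,
$$
\text{the guard of }e\text{ is }\tau_S\text{-admissible}\iff S\text{ meets }Y_{e,1}\cup Y_{e,2}. \tag{7}
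$$

*The faces.* Let $F$ be the face of $\mathrm Q^\le_\gamma$ given by the variable fixings in (6), and let $\varphi$ count the violated fixings. We claim that
$$
x_s\le x_{\tau_v(r)} \tag{8}
$$
holds on $F$ for every $v\in V$, every node $r\notin E$ of $T_v$, and every $s\in S_v$ with $r\mid\lambda(s)$.

Let $S$ be a vertex of $F$. For a node $p\notin E$ of $T_v$, all elements of $S$ on cycles of length divisible by $p$ belong to $S_v$. Hence $\tau_S(p)\ge\tau_v(p)$. If $S$ violated (8), then $s'=\tau_S(r)$ would be an element of $S\cap S_v$ with $s'>\tau_v(r)$. By Claim 16, it would not be $\tau_S$-admissible, contradicting Lemma 4.

Let $\varphi'$ be the sum of the slacks of Inequalities (8), and let $F'$ be the corresponding face of $F$. The edges of $T_v$ are connected through nodes outside $E$. Thus, all variables of $S_v$ are equal on $F'$, and every vertex of $F'$ has the form
$$
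S_W=S_0\cup\bigcup_{v\in W}S_v,\qquad W\subseteq V .
$$
Conversely, every set $S_W$ satisfies (6), and it satisfies (8) with equality. For $v\in W$, we have $\tau_{S_W}\le\tau_v$, so all elements of $S_v$ are $\tau_{S_W}$-admissible. By (7) and Lemma 4, $S_W$ is therefore a leader if and only if $W$ contains an end of every edge of $G$. Projecting $F'$ onto one coordinate from each $S_v$ gives the vertex cover polytope of $G$. ∎
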